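# A TRICHOTOMY FOR TEAM CALIBRATION UNDER DECENTRALIZED INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decentralized team is trained through a surrogate objective and judged by a joint loss, so minimizing the surrogate must produce local decisions that work together. For one decision maker, every finite loss has a calibrated convex surrogate. For teams, agentwise surrogates can fail. Selection from a fixed portfolio of protocols has been proposed as a remedy, but it was not known when any portfolio is adequate. We answer this question for every finite team loss. Let $\varepsilon_K$ be the least worst-case regret achievable by minimizing a jointly convex surrogate and deploying the best of $K$ fixed local decoders. Exactly three behaviors occur: $\varepsilon_K=0$, $\varepsilon_K=\Theta(1/K)$, or $\varepsilon_K$ converges to a positive constant, the integrality gap of the basic linear program. The lower bounds are unconditional, hold in every report dimension, and extend to stationary points of nonconvex objectives. A public coin permits exact calibration in precisely the first two classes. We classify all monotone count utilities with a common binary target, and show that the optimal regret for exact-match imitation by $n$ agents is $1/2-2^{-n}$.

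## 1 Introduction

Centralized training can use any objective that couples the agents. At deployment, each agent must turn its own prediction into its own action. The basic design question is which team losses can be optimized in this way.

Anonymous (2026) formalizes the question as *executable team calibration*. That paper shows that agentwise surrogates suffice for additive losses and can fail otherwise. It proposes choosing among finitely many executable protocols by held-out value, and identifies a sufficient portfolio for one symmetric binary signal model. In general, its guarantee contains an uncontrolled term, the regret of the best protocol in the portfolio.

Two questions remain. Can a joint convex surrogate succeed where agentwise surrogates fail? If one decoder is not enough, how many are needed? We settle both for every finite loss, in the worst case over information structures.

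| Class | Team loss | Regret with $K$ decoders | Exact with a public coin | Example |
|---|---|---|---|---|
| I | essentially additive | $0$ | yes | fraction correct |
| II | not in I, gap $\gamma=0$ | $\Theta(1/K)$ | yes | all correct, binary target |
| III | gap $\gamma>0$ | $\gamma+o(1)$ | no | majority of three, binary target |

Our contributions are as follows.

1. We prove this trichotomy. The main steps are a construction of $O(1/\varepsilon)$ decoders that serve all distributions at once, and a topological lower bound of the same order for every loss in class II.
2. We characterize exact calibration with private coins, public coins, and joint decoding. In class III we determine the limiting regret and show that improving on it requires exponentially many decoders.
3. We classify the count utilities of Anonymous (2026). For three or more agents, its discrete convexity hypothesis is the exact boundary for vanishing regret, apart from utilities that constant actions already maximize.

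## 2 Related Work

**Surrogate calibration.** Classical calibration reduces to one conditional label distribution at a time (Bartlett et al., 2006). Every finite loss has a convex calibrated surrogate of sufficient dimension (Ramaswamy & Agarwal, 2016). This reduction fails for teams, because one agent's report interacts with many reports of the others. Calauzènes et al. (2012) use connectedness and symmetry to rule out convex surrogates for ranking by sorted scores. Our lower bounds use both themes, with no restriction on the dimension or form of a local decoder.

**Learning several decision rules.** Nguyen et al. (2009) characterize surrogates for learning quantizers together with a fusion rule, without requiring joint convexity. The closest impossibility results concern treatment regimes. Laha et al. (2024; 2025) exclude broad families of concave surrogate rewards under sign or argmax decoding. Their information is nested, whereas we range over all information structures.

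**Valued constraint satisfaction.** A finite team instance is a valued constraint satisfaction problem. Kolmogorov et al. (2015) characterize exactness of its basic linear program, and Thapper & Živný (2016) prove NP-hardness in all other finite-valued cases. We invoke these theorems only for the last part of Theorem 3. Lemma 5 adapts the latter paper's treatment of cores and unary functions. Rounding by merging equal reports follows Raghavendra & Steurer (2009); see also Dalmau et al. (2018). Proposition 1 adapts the planted covers used by Yoshida (2011) against constant-time algorithms. These works do not determine calibration or the number of decoders it requires. Classes I and II both lie on their tractable side.

**Shared randomness and agreement.** Sampling a few values of a public coin is a standard device (Newman, 1991). Here it directly gives only $O(\sqrt{\log K/K})$. We reach $O(1/K)$ by combining a Poisson tail bound with dual reparametrization (Werner, 2007). The matching obstruction is related to connectivity arguments for consensus and replicability (Fischer et al., 1985; Chase et al., 2023).

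## 3 Problem Setup

Fix finite action sets $A_1,\dots,A_n$, a finite label set $\mathcal Y$, and a loss $L:A\times\mathcal Y\to[0,1]$, where $A=\prod_iA_i$. A label may be a teacher action or a hidden state. Put $D=\sum_i(|A_i|-1)$.

An *instance* is a law $P$ of $(X_1,\dots,X_n,Y)$ in which agent $i$ observes only $X_i$. It is *finite* if the observation spaces are finite. A *policy* $d$ is a tuple of measurable maps from observations to actions. Tuples of maps always act coordinatewise. Write

$$R_P(d)=\mathbb E L(d(X),Y),\qquad R_P^*=\inf_dR_P(d),\qquad \mathrm{Reg}_P(d)=R_P(d)-R_P^*.$$

Randomized policies are evaluated in expectation.

**Definition 1 (Convex surrogate and local link).** A convex surrogate consists of convex report sets $V_i$ in arbitrary real vector spaces and a function $s:\prod_iV_i\times\mathcal Y\to[0,\infty)$ that is jointly convex in the reports. A predictor $f$ assigns a report $f_i(x_i)\in V_i$ to each observation. Its risk and excess risk are

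$$S_P(f)=\mathbb E\,s(f(X),Y),\qquad \mathrm{Exc}_P(f)=S_P(f)-S_P^*,\qquad S_P^*=\inf_fS_P(f).$$

A *local link* $\psi$, or decoder, chooses each agent's action from its own report, its own observation, and a private coin. The resulting policy is denoted $\psi f$.

We assume neither continuity nor attainment of the infimum. Observations in finite instances are encoded as strings, so one link applies to all such instances.

**Definition 2 (Calibration floor).** The floor of $s$ with links $\psi^1,\dots,\psi^K$ is

$$\sup_{P\text{ finite}}\ \inf_{\eta>0}\ \sup_{f:\ \mathrm{Exc}_P(f)<\eta}\ \min_{j\le K}\mathrm{Reg}_P(\psi^jf).\tag{1}$$

Its infimum over all convex surrogates and all choices of $K$ local links is $\varepsilon_K(L)$.

A surrogate with one link is *calibrated* if its floor is zero. For larger $K$, the minimum in (1) models ideal held-out selection. Two properties of the loss govern the floor.

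**Definition 3 (Transport gap).** The *transport surrogate* has reports $v_i\in\Delta(A_i)$ and value

$$\bar L(v,y)=\min\{\mathbb E_{a\sim\mu}L(a,y):\ \mu\in\Delta(A)\text{ has marginals }v_1,\dots,v_n\}.$$

It is convex and equals $L$ at point masses, so its optimal risk $\bar R_P^*$ is at most $R_P^*$. The *gap* of $L$ is

$$\gamma=\sup_{P\text{ finite}}\,(R_P^*-\bar R_P^*).$$

For finite $P$, the number $\bar R_P^*$ is the value of the basic linear program.

**Definition 4 (Essential additivity).** A product $B=\prod_iB_i\subseteq A$ is *lossless* if every finite instance has an optimal policy with values in $B$. The loss is *essentially additive* if it has the form $\sum_i\ell_i(a_i,y)$ on some lossless product.

## 4 Method

We minimize the transport surrogate, decode the predictor through $K$ links fixed in advance, and select one policy on held-out data. Outside class I, where a linear surrogate suffices, this procedure attains the optimal rate or the optimal limiting regret. Appendix A contains complete proofs.

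### 4.1 EXACT CHARACTERIZATION

**Theorem 1 (Calibration trichotomy).** *Every finite team loss belongs to exactly one of the following classes.*

**I.** *$L$ is essentially additive. Then $\varepsilon_K(L)=0$ for all $K$. An agentwise linear surrogate with one link satisfies $\mathrm{Reg}_P(\psi f)\le\max_i|A_i|\cdot\mathrm{Exc}_P(f)$.*

**II.** *$L$ is not essentially additive and $\gamma=0$. Then there is $c_L>0$ such that, for all $K\ge1$,*

$$\frac{c_L}{K}\le\varepsilon_K(L)\le\frac{(2n+1)D}{K}.$$

**III.** *$\gamma>0$. Then*

$$\gamma\le\varepsilon_K(L)\le\gamma+O_L\Big(\sqrt{\log(K+1)/K}\Big).$$

*Moreover, fix $0<\epsilon<\gamma$. A floor of at most $\gamma-\epsilon$ on instances with at most $N$ observations in total requires $K\ge e^{\Omega(N)}$.*

*All upper bounds use deterministic links that read only the agent's report, and remain valid on arbitrary measurable observation spaces.*

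In particular, with one local link, joint convex surrogates calibrate no more losses than agentwise ones.

*Sketch.* For each loss in class II, we construct a path of instances along which two agents must switch actions simultaneously. Near-minimizers of a convex surrogate can be connected by changing one agent's reports at a time. Every link therefore fails somewhere on the path, and $K$ disjoint copies defeat $K$ links. In class III, we refine the observations so that a fractional solution becomes an actual policy. Jensen's inequality shows that no convex surrogate benefits from the refinement.

### 4.2 FINITE PORTFOLIO CONSTRUCTION

**Theorem 2 (Uniform regret transfer).** *Suppose $\gamma=0$. For all integers $K,m\ge1$ and every $M\ge3$, the transport surrogate has $K$ deterministic local links such that, for every instance $P$ and predictor $f$,*

$$\frac1K\sum_{j=1}^K\mathrm{Reg}_P(\psi^jf)\le M\Big(\mathrm{Exc}_P(f)+\frac Dm\Big)+(2n+1)\,\frac{D\ln(m+1)+|A|\ln2}{K\ln M}.\tag{2}$$

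For $K\ge3$, taking $M=K$ and $m=K^2$ gives $K\,\mathrm{Exc}_P(f)+O_L(1/K)$. Taking $M=3$ and $m=K$ gives $3\,\mathrm{Exc}_P(f)+O_L(\log K/K)$. The links depend on neither the distribution nor the observation spaces. Thus (2) controls the approximation term in the selection bound of Anonymous (2026).

*Sketch.* Duality writes regret as an average of bounded nonnegative terms, each involving one tuple of reports. The portfolio then only has to keep rare rounding outcomes rare. This takes far fewer samples than estimating their probabilities.

### 4.3 PUBLIC RANDOMNESS AND JOINT DECODING

A *public-coin link* is a local link that also reads a shared random variable independent of $(X,Y)$. A *joint link* maps the entire predictor, with all reports of all agents, to a policy.

**Theorem 3 (Exact calibration).** *The following are equivalent.*

*(a) $\gamma=0$.*

*(b) Some convex surrogate is calibrated with one public-coin link.*

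*(c) Some convex surrogate is calibrated with one joint link.*

*In (b), reports of dimension $|A_i|$ achieve $\mathrm{Reg}_P(\psi f)\le\mathrm{Exc}_P(f)$ on every instance. For rational $L$, the conditions are also equivalent to the following finite linear feasibility test.*

*(d) There is a random tuple $h$ of commutative maps $h_i:A_i^2\to A_i$ such that*

$$\mathbb E L(h(a,a'),y)\le\tfrac12\big(L(a,y)+L(a',y)\big)\qquad\text{for all }a,a',y.$$

*If they fail for rational $L$, computing $R_P^*$ is NP-hard.*

Condition (d) holds, for example, for losses that are submodular on a product of lattices.

### 4.4 NONCONVEX UPDATES

An *update rule* has compact convex report sets in Euclidean spaces and a continuous vector field $\omega(\cdot,y)$ on their product for each label. Its residual is

$$\mathrm{Res}_P(f)=\max_{f'}\mathbb E\big\langle\omega(f(X),Y),\,f(X)-f'(X)\big\rangle .$$

When $\omega$ is the gradient of a smooth objective, convex or not, zero residual means first-order stationarity. The field need not be a gradient.

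**Theorem 4 (Lower bounds without convexity).** *All lower bounds in Theorem 1 hold for every update rule, with $\mathrm{Res}$ in place of $\mathrm{Exc}$ in (1).*

## 5 Applications

We apply the classification to two questions: which count utilities can be calibrated, and how well a team can reproduce a joint teacher action.

### 5.1 Count utilities

Let $n\ge2$ and $A_i=\mathcal Y=\{0,1\}$. For nondecreasing $g:\{0,\dots,n\}\to[0,1]$, let $L(a,y)=1-g(\#\{i:a_i=y\})$.

**Corollary 1 (Count utilities).** *The loss is in class I exactly when $g$ is affine or $g(\lfloor n/2\rfloor)=g(n)$. Otherwise, it is in class II if $n=2$ or $g$ is discrete convex, and in class III in all remaining cases.*

The four-out-of-eight quorum in Anonymous (2026) is in class I. Majority voting with any odd $n\ge3$ is in class III.

### 5.2 Exact-match imitation

**Corollary 2 (Exact match).** *Let $n,q\ge2$, $A_i=\{1,\dots,q\}$, $\mathcal Y=A$, and $L(a,y)=\mathbf 1\{a\ne y\}$. Then, for every $K$,*

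$$\varepsilon_K(L)=\gamma=\tfrac12-2^{-n}.$$

For a centralized learner, this loss is ordinary multiclass error and has a calibrated convex surrogate.

## 6 Conclusion

Every finite team loss needs one decoder, needs $\Theta(1/\varepsilon)$ decoders for regret $\varepsilon$, or has a regret floor that no fixed portfolio removes. In the second class, the difficulty is agreeing on how to resolve ties, and a public coin removes it. In the third, convex training can discard the information needed to coordinate.

## REFERENCES

Anonymous. Team calibration for multi-agent imitation under decentralized information. Submission to ICLR 2027, 2026.

P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

F. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae*, 1960.

C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.

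Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.

V. Dalmau, A. Krokhin, and R. Manokaran. Towards a characterization of constant-factor approximable finite-valued CSPs. *JCSS*, 2018.

M. Fischer, N. Lynch, and M. Paterson. Impossibility of distributed consensus with one faulty process. *JACM*, 1985.

V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 2015.

N. Laha, A. Sonabend-W, R. Mukherjee, and T. Cai. Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Annals of Statistics*, 2024.

N. Laha, N. Chapagain, V. Cicherski, and A. Sonabend-W. On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285, 2025.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

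I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

X. Nguyen, M. Wainwright, and M. Jordan. On surrogate loss functions and f-divergences. *Annals of Statistics*, 2009.

P. Raghavendra and D. Steurer. How to round any CSP. *FOCS*, 2009.

H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

J. Thapper and S. Živný. The complexity of finite-valued CSPs. *JACM*, 2016. arXiv:1210.2987.

T. Werner. A linear programming approach to max-sum problem: A review. *IEEE TPAMI*, 2007.

Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*, 2011.

## A Theorem Proofs

### A.1 The transport surrogate

**Lemma 1 (Bounded dual).** *Let $\Theta_y$ be the set of $(b,\lambda)\in[-n,1]\times\prod_i[0,1]^{A_i}$ with $b+\sum_i\lambda_i(a_i)\le L(a,y)$ for all $a$. Then*

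$$\bar L(v,y)=\max_{(b,\lambda)\in\Theta_y}\Big(b+\sum_i\langle\lambda_i,v_i\rangle\Big).$$

*In particular, $|\bar L(v,y)-\bar L(v',y)|\le\sum_i\mathrm{TV}(v_i,v_i')$.*

*Proof.* Linear programming duality gives the formula with $b=0$ and no range restriction on $\lambda$. Start from an optimal $\lambda$. For each $i$ in turn, replace $\lambda_i(a_i)$ by

$$\min_{a_{-i}}\Big(L(a,y)-\sum_{k\ne i}\lambda_k(a_k)\Big).$$

This preserves feasibility, does not decrease $\lambda_i$, and makes its oscillation at most one. Subtract from each $\lambda_i$ its minimum, and let $b$ be the sum of these minima. Feasibility gives $b\le1$. Optimality gives $b+n\ge\bar L(v,y)\ge0$. □

Let $G_i^m$ be the distributions on $A_i$ whose entries are multiples of $1/m$, and let $G^m=\prod_iG_i^m$. Define $[v_i]_m$ by rounding all entries but the last down to such multiples and placing the remaining mass on the last. Then

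$$|G^m|\le(m+1)^D,\qquad \bar L([v]_m,y)\le\bar L(v,y)+D/m.\tag{3}$$

**Lemma 2 (Rounding).** *For finite sets $G_i\subset\Delta(A_i)$, there is a random tuple $\varphi$ of maps $\varphi_i:G_i\to A_i$ such that*

$$\mathbb E L(\varphi(v),y)\le\bar L(v,y)+\gamma\qquad\text{for all }v\in\textstyle\prod_iG_i\text{ and }y\in\mathcal Y.$$

*Proof.* Any law $Q$ of $(v,y)$ is a finite instance in which agent $i$ observes $v_i$. The identity predictor shows that $\bar R_Q^*\le\mathbb E_Q\bar L$. Hence some policy $\varphi$ satisfies $\mathbb E_Q[L(\varphi(v),y)-\bar L(v,y)]\le\gamma$. Apply the finite minimax theorem. □

### A.2 Proof of Theorem 2

**Lemma 3 (Local form of regret).** *Suppose $P$ is finite and $R_P^*=\bar R_P^*$. There is a function $\rho$ with values in $[0,2n+1]$ such that $\mathrm{Reg}_P(d)=\mathbb E\rho(d(X),X,Y)$ for every policy $d$.*

*Proof.* By Lemma 1,

$$R_P^*=\min_f\max_{b,\lambda}\ \mathbb E\Big[b^{X,Y}+\sum_i\langle\lambda_i^{X,Y},f_i(X_i)\rangle\Big],$$

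where $(b^{x,y},\lambda^{x,y})$ ranges over $\Theta_y$ separately for each $(x,y)$. The objective is biaffine on a product of polytopes. Exchange the minimum and maximum, and fix a maximizer. Put $\bar\lambda_i(a,x_i)=\mathbb E[\lambda_i^{X,Y}(a)\mid X_i=x_i]$, with value zero on null observations. Then

$$R_P^*=\mathbb E\Big[b^{X,Y}+\sum_i\min_a\bar\lambda_i(a,X_i)\Big].$$

Define

$$\rho(a,x,y)=\Big[L(a,y)-b^{x,y}-\sum_i\lambda_i^{x,y}(a_i)\Big]+\sum_i\Big[\bar\lambda_i(a_i,x_i)-\min_{a'}\bar\lambda_i(a',x_i)\Big].$$

The first bracket lies in $[0,n+1]$ and the remaining sum in $[0,n]$. Since $d_i$ reads only $X_i$, the terms $\lambda_i^{X,Y}(d_i(X_i))$ and $\bar\lambda_i(d_i(X_i),X_i)$ have equal expectations. They cancel, leaving $R_P(d)-R_P^*$. □

**Lemma 4 (Keeping rare events rare).** *Given $J$ events in a probability space and $M\ge3$, there are $K$ points whose empirical measure $\nu$ satisfies*

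$$\nu(E)\le M\Pr(E)+\frac{\ln J}{K\ln M}$$

*for each of these events.*

*Proof.* Draw the points independently. Then

$$\mathbb E\,M^{K\nu(E)}=(1+(M-1)\Pr(E))^K\le e^{MK\Pr(E)}.$$

Some realization therefore has $\sum_EM^{K\nu(E)}e^{-MK\Pr(E)}\le J$. Bound each summand by $J$, take logarithms, and use $\ln M\ge1$. □

*Proof of Theorem 2.* Take $\varphi$ from Lemma 2 on $G^m$. Apply Lemma 4 to the events $\{\varphi(v)\in A'\}$, for $v\in G^m$ and $A'\subseteq A$. Call the resulting points $\varphi^1,\dots,\varphi^K$, and put

$$\theta=\frac{D\ln(m+1)+|A|\ln2}{K\ln M}.$$

Integration over level sets gives, for every $v\in G^m$ and every $F:A\to[0,2n+1]$,

$$\frac1K\sum_jF(\varphi^j(v))\le M\,\mathbb EF(\varphi(v))+(2n+1)\theta.\tag{4}$$

Define the links by $\psi_i^j(v_i)=\varphi_i^j([v_i]_m)$.

Given $P$ and $f$, let $Q$ be the law of $([f(X)]_m,Y)$. This is a finite instance. Every policy for $Q$ induces a policy for $P$ with the same risk, so $\Delta=R_Q^*-R_P^*\ge0$. Lemma 2, (3), and $\bar R_P^*\le R_P^*$ give

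$$\mathbb E\,\mathrm{Reg}_Q(\varphi)+\Delta=\mathbb ER_Q(\varphi)-R_P^*\le\mathrm{Exc}_P(f)+D/m.\tag{5}$$

Since $\gamma=0$, Lemma 3 applies to $Q$. Use (4) with $F=\rho(\cdot,v,y)$ and average over $Q$ to obtain

$$\frac1K\sum_j\mathrm{Reg}_Q(\varphi^j)\le M\,\mathbb E\,\mathrm{Reg}_Q(\varphi)+(2n+1)\theta.$$

Finally, $\mathrm{Reg}_P(\psi^jf)=\mathrm{Reg}_Q(\varphi^j)+\Delta$. Adding $\Delta\le M\Delta$ and using (5) proves (2). □

### A.3 The lower bound in class III

**Proposition 1.** *Let $0<\epsilon<\gamma$. There is $N_0$ with the following property. For every integer $T\ge1$, every convex surrogate with $K<e^{T\epsilon^2/2}$ links has floor greater than $\gamma-\epsilon$ on some instance with $N_0T$ observations. The links may be arbitrary maps from predictors to mixtures of policies.*

*Proof.* By the definition of $\gamma$ and (3), there are a finite instance $P$, an integer $m$, and a predictor $u$ with values in $G^m$ such that

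$$r:=\mathbb E\bar L(u(X),Y)<R_P^*-\gamma+\epsilon/2.$$

Let $\mu_{x,y}$ be a coupling that attains $\bar L(u(x),y)$. A *coloring* $c$ specifies, for each agent $i$ and observation $x_i$, a map $c_{i,x_i}:\{1,\dots,m\}\to A_i$ whose values have frequencies $u_i(x_i)$.

For colorings $\mathbf c=(c^1,\dots,c^T)$, define an instance $P^{\mathbf c}$ as follows.

1. Draw $l$ uniformly from $\{1,\dots,T\}$, draw $(X,Y)\sim P$, and draw $a\sim\mu_{X,Y}$.
2. Independently for each $i$, draw $Z_i$ uniformly from the preimage of $a_i$ under $c^l_{i,X_i}$.
3. Show $(l,X_i,Z_i)$ to agent $i$.

The observation spaces do not depend on $\mathbf c$. Their total size is $N_0T$, where $N_0$ is $m$ times that of $P$. The policy $c^l_{i,X_i}(Z_i)$ recovers $a$, so $R^*_{P^{\mathbf c}}\le r$.

Given $(l,X,Y)$, each $Z_i$ is uniform on $\{1,\dots,m\}$. By Jensen's inequality, averaging every agent's report over its own $Z_i$ cannot increase surrogate risk. Hence $S^*_{P^{\mathbf c}}=S_P^*$. A minimizing sequence $f^k$ for $P$, extended to ignore $l$ and $Z$, is therefore minimizing for every $P^{\mathbf c}$.

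Now fix a mixture of policies $\pi$, and choose all maps $c^l_{i,x_i}$ independently and uniformly subject to their frequencies. After averaging over these maps, the $Z_i$ are independent, uniform, and independent of $(l,X,Y)$. They act as private coins. Thus $R_{P^{\mathbf c}}(\pi)$ is an average of $T$ independent variables in $[0,1]$, each with mean at least $R_P^*$. Hoeffding's inequality gives

$$\Pr_{\mathbf c}\big[R_{P^{\mathbf c}}(\pi)<R_P^*-\epsilon/2\big]\le e^{-T\epsilon^2/2}.$$

By a union bound, for each $k$ there is a $\mathbf c$ on which all policies $\psi^jf^k$ have regret at least $R_P^*-\epsilon/2-r>\gamma-\epsilon$. There are finitely many $\mathbf c$, so one serves infinitely many $k$. □

### A.4 The lower bound in class II

**Lemma 5 (Forced simultaneous switch).** *Suppose $\gamma=0$ and $L$ is not essentially additive. After renumbering the agents, there are $\delta>0$, maps $\chi_i:A_i\to\{0,1\}$ for $i=1,2$, and finite instances $(P_t)_{t\in[0,1]}$ with the following properties.*

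1. *The instances have a common support, and their probabilities are continuous in $t$.*
2. *Agents 1 and 2 each have a distinguished observation $*$. For a policy $d$, put $\alpha=\chi_1(d_1(*))$ and $\beta=\chi_2(d_2(*))$. Then $\mathrm{Reg}_{P_t}(d)\ge\delta$ whenever $\alpha\ne\beta$, and also whenever $t\in\{0,1\}$ and $\alpha\ne t$.*

*Proof.* **Step 1: remove unnecessary actions.** Let $B$ be a minimal lossless product. The restriction of $L$ to $B$ is not additive and has no proper lossless product. Its gap is zero, because restriction preserves $R_P^*$ and cannot lower $\bar R_P^*$.

Regard any law on $A\times\mathcal Y$ as an instance. By losslessness, some tuple $\sigma$ of maps $A_i\to B_i$ does at least as well as the identity policy. By minimax, a random such tuple satisfies $\mathbb EL(\sigma(a),y)\le L(a,y)$ for all $a,y$. Fix a value $\sigma$ that has probability $w>0$. Regrets are nonnegative, so

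$$\mathrm{Reg}_P(d)\ge w\,\mathrm{Reg}_P(\sigma\circ d)\qquad\text{for all finite }P\text{ and all }d.$$

The lemma for the restriction thus implies the lemma for $L$, with $\chi_i\circ\sigma_i$ and $w\delta$. From now on, assume that $A$ is the only lossless product.

**Step 2: force every action.** We construct an instance $Q$ with observation spaces $A_i$ whose only optimal policy is the identity.

Call a tuple $\sigma$ of maps $A_i\to A_i$ *safe* if, in every finite instance, $\sigma\circ d$ is optimal whenever $d$ is. The image of a safe tuple is lossless, so its components are permutations. Safe tuples are closed under composition and hence form a finite group $H$.

Unsafe tuples exist because $|A|>1$. For each unsafe $\sigma$, take a witness $(P,d)$ and let $Q_\sigma$ be the law of $(d(X),Y)$. In $Q_\sigma$, the identity is optimal and $\sigma$ is not. Let $Q$ be the average of these laws. An optimal policy for $Q$ must be optimal for every $Q_\sigma$, so it is safe. Conversely, safe tuples are optimal because the identity is.

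Let $u_i(a)$ be the law of $\sigma_i(a)$ for $\sigma$ uniform in $H$. Using the same $\sigma$ for all agents couples these laws, so

$$\mathbb E_Q\bar L(u(X),Y)\le\mathbb E_\sigma R_Q(\sigma)=R_Q^*.$$

Lemma 2 gives a tuple $\varphi$ such that $\varphi\circ u$ is optimal for $Q$. This policy is safe, so every $u_i$ is injective. But $u_i(\sigma_i(a))=u_i(a)$ for all $\sigma\in H$. Hence $H$ is trivial.

**Step 3: connect the actions.** Let $U_i$ be the cone of nonnegative combinations of the functions $b\mapsto L((b,a_{-i}),y)$ on $A_i$. For each $a\in A_i$, it contains

$$\xi_{i,a}(b)=\mathbb E_Q\big[\mathbf 1\{X_i=a\}\,L((b,X_{-i}),Y)\big].$$

By Step 2, the unique minimizer of $\xi_{i,a}$ is $a$. Call a two-element set an *edge* if it is the minimizer set of some member of $U_i$. We claim that the edges connect $A_i$.

Put $z(b)=(\xi_{i,a}(b))_{a\in A_i}$. No three of these points are collinear, since a point between two others cannot uniquely minimize a coordinate. For $w$ in the open positive orthant, the function $b\mapsto\langle w,z(b)\rangle$ belongs to $U_i$. Its three-way ties occur only on finitely many subspaces of codimension two. Removing these subspaces leaves a connected dense subset of the orthant.

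On that subset, the minimizer set is a single action or an edge, and it can only shrink under small perturbations. The graph component containing it is therefore constant. Every action is the unique minimizer for a nonempty open set of $w$, which proves the claim.

**Step 4: build the path.** A function on a product is additive if all its mixed second differences vanish. After renumbering, we can therefore fix $y,a_3,\dots,a_n$ so that $F(a_1,a_2)=L(a,y)$ has a nonzero mixed second difference. Telescoping along paths from Step 3, it has one on a product of two edges. Call this product the *square*. Name the endpoints of each edge 0 and 1 so that

$$F(0,1)+F(1,0)-F(0,0)-F(1,1)=2\kappa>0,$$

and let $\chi_i$ indicate endpoint 1. On the square, $F(\alpha,\beta)$ equals $\kappa\mathbf 1\{\alpha\ne\beta\}$ plus an affine function.

The functions $\xi_{i,0}$ and $\xi_{i,1}$ have slopes of opposite signs along the edge, so $U_i$ realizes every slope. By adding members of $U_1$ and $U_2$ to $F$, we obtain functions $F_\pm$ that equal $\kappa\mathbf 1\{\alpha\ne\beta\}\pm2\alpha$ on the square, up to constants. Add large multiples of the two functions whose minimizer sets are the edges. For each of $F_\pm$, every value off the square then exceeds every value on it by at least one. The same holds for

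$$F_t=\tfrac{3-2t}{4}F_++\tfrac{1+2t}{4}F_-,$$

and on the square, up to a constant,

$$F_t(\alpha,\beta)=\kappa\mathbf 1\{\alpha\ne\beta\}+(1-2t)\alpha.\tag{6}$$

Give agent $i$ the observations $A_i$, and give agents 1 and 2 the additional observation $*$. Each term of $F_t$ is a copy of $L$ with a fixed label and some fixed actions. Associate with it the sample point that has this label, in which the free agents observe $*$ and each other agent observes its fixed action. The coefficients define a measure $\nu_t$ that is continuous in $t$ and has constant support.

Let $P_t$ be the normalization of $\nu_t+\Lambda Q$. By Step 2, for large $\Lambda$, any policy that differs from the identity on an observation other than $*$ has unnormalized regret at least one, for all $t$. Every remaining policy has unnormalized risk $\Lambda R_Q^*+F_t(d_1(*),d_2(*))$. The lemma follows from (6), with $\delta$ equal to $\min\{\kappa,1\}$ divided by the largest normalizing constant. □

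**Lemma 6 (Every link fails on the path).** *For every convex surrogate and local link $\psi$, there are $t\in[0,1]$ and predictors $f^k$ with $\mathrm{Exc}_{P_t}(f^k)\to0$ and $\mathrm{Reg}_{P_t}(\psi f^k)\ge\delta/2$.*

*Proof.* Otherwise, for each $t$ there is $\eta_t>0$ such that regret is below $\delta/2$ throughout the nonempty set

$$C_t=\{f:\mathrm{Exc}_{P_t}(f)<\eta_t\}.$$

Let $p(f_1)=\Pr(\alpha=1)$ and $q(f_2)=\Pr(\beta=1)$ under $\psi f$. The agents' coins are independent. On $C_t$, Lemma 5 therefore gives $p(1-q)+q(1-p)<1/2$, or equivalently

$$(2p(f_1)-1)(2q(f_2)-1)>0.\tag{7}$$

Call the common sign of these factors the *sign* of $f$. By Lemma 5, it is negative on $C_0$ and positive on $C_1$.

*The sign is constant on $C_t$.* Take $f,f'\in C_t$. For $(a,b)\in[0,1]^2$, let agent 1 use $(1-a)f_1+af_1'$, and let each other agent use $(1-b)f_i+bf_i'$. The resulting excess risk $e(a,b)$ is finite and convex. On the diagonal it is at most $\eta'=\max\{e(0,0),e(1,1)\}<\eta_t$.

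A point with $|a-b|=h$ is a convex combination of a diagonal point, with weight $1-h$, and an off-diagonal corner. Hence

$$e(a,b)\le\eta'+h\max\{e(1,0),e(0,1)\}.$$

A sufficiently fine staircase from $(0,0)$ to $(1,1)$ thus stays in $C_t$. Each step leaves $p$ or $q$ unchanged, so (7) preserves the sign.

*The sign is locally constant in $t$.* Since $s\ge0$ and the support is fixed,

$$(1-\zeta)S_{P_t}(f)\le S_{P_{t'}}(f)\le(1+\zeta)S_{P_t}(f)\qquad\text{for all }f,$$

where $\zeta\to0$ as $t'\to t$. Consequently,

$$S_{P_t}(f)\le\frac{(1+\zeta)S_{P_t}^*+\mathrm{Exc}_{P_{t'}}(f)}{1-\zeta}.$$

For $t'$ near $t$, every predictor with small enough excess under $P_{t'}$ belongs to $C_t\cap C_{t'}$. The two sets then have the same sign.

The sign is therefore constant on $[0,1]$, contradicting its values at the endpoints. □

### A.5 Proof of Theorem 1

*Class I.* Let $L=\sum_i\ell_i$ on a lossless product $B$. Restricting to $B$ preserves the optimal risk even for infinite instances. Indeed, the law of $(d(X),Y)$ is a finite instance, and composing its optimal $B$-valued policy with $d$ does not increase risk.

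Use $V_i=\Delta(B_i)$ and $s(v,y)=\sum_i\langle\ell_i(\cdot,y),v_i\rangle$. This is the mean of $L$ under the product distribution, so it is nonnegative. Let $c_i(a,x_i)$ be $\mathbb E[\ell_i(a,Y)\mid X_i=x_i]$ minus its minimum over $B_i$. For $B$-valued $d$,

$$\mathrm{Exc}_P(f)=\sum_i\mathbb E\langle c_i(\cdot,X_i),f_i(X_i)\rangle,\qquad \mathrm{Reg}_P(d)=\sum_i\mathbb E\,c_i(d_i(X_i),X_i).$$

Let the link choose an action of largest weight. That weight is at least $1/|B_i|$, which proves the bound. Proposition 1 now forces $\gamma=0$, so the three classes are disjoint.

*Class II.* In Theorem 2, take $m=\lceil M\ln M\rceil$ and let $M\to\infty$. Then $M/m\to0$ and $\ln(m+1)/\ln M\to1$, which gives the upper bound.

For the lower bound, fix a surrogate and $K$ links. Take $K$ disjoint copies of the observation spaces from Lemma 5. Apply Lemma 6 to link $j$ on copy $j$, obtaining $t_j$ and a minimizing sequence. Let $P$ choose a copy $j$ uniformly and then sample from $P_{t_j}$ on that copy.

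Regret and excess risk under $P$ are averages over the copies. The combined predictors thus have excess risk tending to zero, while every link has regret at least $\delta/(2K)$. We may take $c_L=\delta/2$.

*Class III.* Proposition 1 gives both lower bounds, the second with $T=\lfloor N/N_0\rfloor$. For the upper bound, apply Lemma 2 on $G^K$ and draw $K$ independent copies of $\varphi$. By Hoeffding's inequality and a union bound, some draw satisfies

$$\frac1K\sum_jL(\varphi^j(v),y)\le\bar L(v,y)+\gamma+\theta',\qquad \theta'=\sqrt{\frac{\ln\big(2|\mathcal Y|(K+1)^D\big)}{2K}},$$

for all $v\in G^K$ and all $y$. By (3) and $\bar R_P^*\le R_P^*$, the links $\varphi^j([\cdot]_K)$ have average regret at most $\mathrm{Exc}_P(f)+\gamma+D/K+\theta'$. □

### A.6 Proof of Theorem 3

Proposition 1 shows that each of (b) and (c) implies (a).

*(a) implies (b).* Apply Lemma 2 on the increasing grids $G^{m!}$, and extend the maps arbitrarily to all rational distributions. Tuples of such maps form a countable product of finite sets, so the laws have a weakly convergent subsequence. Its limit is the law of a random $\varphi$ satisfying $\mathbb EL(\varphi(v),y)\le\bar L(v,y)$ for all rational $v$ and all $y$. Use $\varphi$ as the public coin.

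Let agent $i$ report $(v_i,\tau_i)\in\Delta(A_i)\times(0,1]$, and set $s=\bar L(v,y)+\sum_i\tau_i$. The agent plays $\varphi_i([v_i]_{m_i})$, where $m_i=\lceil|A_i|/\tau_i\rceil$. By Lemma 1, the expected loss is at most $s$ pointwise. Since $S_P^*=\bar R_P^*\le R_P^*$, regret is at most excess risk.

*(a) implies (c).* Use the transport surrogate. Given $f$ on a finite joint observation space $\mathcal X$, apply Lemma 2 to its range. By Carathéodory's theorem, we may assume that $\varphi$ takes at most $J=|\mathcal X||\mathcal Y|+1$ values, without changing any $\mathbb EL(\varphi(f(x)),y)$. For every $P$ on this space, $\mathbb E\,\mathrm{Reg}_P(\varphi\circ f)\le\mathrm{Exc}_P(f)$. The joint link uses the most likely value of $\varphi$, whose regret is at most $J\,\mathrm{Exc}_P(f)$.

*(a) implies (d).* Apply Lemma 2 on $G^2$. Let $h_i(a,a')$ be the value of $\varphi_i$ at the empirical distribution of $(a,a')$. This direction holds for all real $L$.

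*The remaining claims.* We use the following theorem (Kolmogorov et al., 2015; Thapper & Živný, 2016). Let $\Gamma$ be a finite set of rational-valued cost functions on a finite domain. The basic linear program is exact for all nonnegative rational sums of functions from $\Gamma$ if and only if some random commutative binary operation satisfies the inequality in (d) for every function in $\Gamma$. Otherwise, minimizing such sums is NP-hard.

Take the domain $A$ and the functions

$$L_y(z^1,\dots,z^n)=L((z^1_1,\dots,z^n_n),y),\qquad y\in\mathcal Y.$$

A finite team instance with rational probabilities becomes such a sum, with one variable for each agent and observation. Only coordinate $i$ of agent $i$'s variables matters. The optimum and the linear programming value are therefore $R_P^*$ and $\bar R_P^*$.

Both values are continuous in $P$, so exactness for $\Gamma$ implies (a). Under (d), the coordinatewise operation $h$ gives exactness. If (a) fails, minimization over $\Gamma$ is NP-hard. Finally, every sum over $\Gamma$ is, after normalization, a team instance in which agent $i$ observes the $i$th variable of a random term. This transfers the hardness. □

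### A.7 Proof of Theorem 4

For a finite instance, predictors form a compact convex set $\mathcal F$. Let $W_P(f)$ have components

$$W_P(f)_{i,x}=\mathbb E\big[\mathbf 1\{X_i=x\}\,\omega_i(f(X),Y)\big].$$

The residual is continuous. It vanishes exactly at fixed points of $f\mapsto\mathrm{Proj}_{\mathcal F}(f-W_P(f))$, which exist by Brouwer's theorem.

In Proposition 1, extend such a fixed point for $P$ so that it ignores $l$ and $Z$. Each $Z_i$ is conditionally uniform, so the component of $W_{P^{\mathbf c}}$ at $(l,x,z)$ is $W_P(f)_{i,x}/(Tm)$. The extension thus has zero residual for every $\mathbf c$. The rest of that proof is unchanged.

For Lemma 6, we use Browder's theorem (1960). If $\Phi:[0,1]\times\mathcal F\to\mathcal F$ is continuous, then $\{(t,f):\Phi(t,f)=f\}$ has a connected subset meeting both $t=0$ and $t=1$. We obtain such a set $\mathcal Z$ of pairs with $\mathrm{Res}_{P_t}(f)=0$.

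Suppose the conclusion of Lemma 6 fails, and define $C_t$ using the residual. For $(t,f)\in\mathcal Z$, small changes to $f_1$ alone stay in $C_t$. By (7), they preserve the sign of $2p(f_1)-1$. This sign is then locally constant on $\mathcal Z$, negative at $t=0$, and positive at $t=1$, a contradiction. Residuals average over disjoint copies, so the argument in A.5 again gives $\delta/(2K)$. □

### A.8 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* If $g(\lfloor n/2\rfloor)=g(n)$, split the agents as evenly as possible between the two constant actions. This earns $g(n)$ for both labels. A singleton product is lossless, so the loss is in class I.

Assume $g(\lfloor n/2\rfloor)<g(n)$. Let $W(k)$ be the optimal utility when $Y$ is uniform, $k$ agents observe it, and the others observe nothing. Since $W(0)<g(n)=W(n)$, some $k$ has $W(k-1)<W(k)$. If a product confines an agent to one action, make that agent one of the $k$ informed agents. Policies in the product then earn at most $W(k-1)$. Thus $A$ is the only lossless product, and the loss is in class I exactly when $g$ is affine.

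If $g$ is discrete convex, both functions $L(\cdot,y)$ are submodular. Rounding with a common uniform threshold then attains $\bar L$ (Lovász, 1983), so $\gamma=0$. If $n=2$ and $g$ is not convex, reversing the second agent's action order makes both functions submodular.

Finally, let $n\ge3$ and $\Delta^2g(k)=g(k+2)-2g(k+1)+g(k)<0$ for some $k$. Suppose $\gamma=0$, and take $h$ as in Theorem 3(d). Steps 2 and 3 of Lemma 5 apply.

The random policy $a\mapsto h(a,a)$ has expected risk at most $R_Q^*$, so it is almost surely the identity. Put $\zeta_i=h_i(0,1)$. Applying (d) to profiles that differ only at $i$ gives

$$\mathbb E\,\xi(\zeta_i)\le\tfrac12(\xi(0)+\xi(1))\qquad\text{for all }\xi\in U_i.$$

Taking $\xi_{i,0}$ and $\xi_{i,1}$ shows that $\zeta_i$ is uniform.

Now fix $i\ne j$ and $y=1$. Let exactly $k$ other agents play 1, and apply (d) to the profiles in which $(a_i,a_j)$ is $(0,1)$ and $(1,0)$. This gives

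$$g(k+1)\le\mathbb E\,g(k+\zeta_i+\zeta_j)=g(k+1)+\tfrac12\Pr(\zeta_i=\zeta_j)\,\Delta^2g(k).$$

Hence $\zeta_i\ne\zeta_j$ almost surely for every pair, which is impossible for three bits. □

*Proof of Corollary 2.* Put $\gamma_0=\frac12-2^{-n}$. Here $\bar L(v,y)=1-\min_iv_i(y_i)$. With constant observations and $Y$ uniform on $\{1,2\}^n$, we have $R_P^*=1-2^{-n}$ and $\bar R_P^*\le\frac12$. Therefore $\varepsilon_K(L)\ge\gamma\ge\gamma_0$.

For the upper bound, let agent $i$ privately play each action $a$ with probability at least $(v_i(a)-\gamma_0)_+^{1/n}$. To see that this is feasible, suppose $k\ge1$ of these numbers are positive. By concavity, their sum is at most $k(1/k-\gamma_0)^{1/n}$. It suffices to check that $1/k-k^{-n}\le\gamma_0$. This is immediate for $k\le2$ and for $n=2$. In the remaining cases, $1/k\le1/3<3/8\le\gamma_0$.

The team then matches $y$ with probability at least

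$$\prod_i(v_i(y_i)-\gamma_0)_+^{1/n}\ge\min_iv_i(y_i)-\gamma_0.$$

This single link has regret at most $\mathrm{Exc}_P(f)+\gamma_0$, so $\varepsilon_K(L)\le\gamma_0$. □

## B Limitations

The results concern one-stage teams with finite actions and labels, and surrogates that depend on observations only through the reports. The lower bounds range over all information structures, so restricted families may be easier. Theorem 4 concerns all stationary points and does not cover methods whose guarantees apply only to local minima. We determine the order of the floor in class II and its limit in class III, but not the best constant in the former or the convergence rate in the latter. We make no running-time claim for constructing the portfolio.
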